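# GLOBAL CONVERGENCE AND SHARP COMPLEXITY OF THE MEMORYLESS SYMMETRIC RANK-ONE METHOD WITH OR WITHOUT RESTARTS

Claude

*Autonomous unpublished manuscript*

*Abstract* Memoryless quasi-Newton methods solve unconstrained optimization problems without storing matrices. Nakayama, Narushima and Yabe (2018) proposed such a method based on the symmetric rank-one formula. Their convergence theorem for general objective functions uses the Wolfe conditions, a restart rule with threshold $\mu>0$, a truncation, a bounded level set and a Lipschitz continuous gradient. We study a range of scaling parameters that contains both of their concrete choices. In this range, the truncated method achieves $\liminf\|g_k\|=0$ for every continuously differentiable function with a bounded level set, even without the restart rule. If the gradient is also Lipschitz continuous, it reaches $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2}\min\{\mu^{-1},\varepsilon^{-1}\})$ iterations. For small $\mu$ and $\varepsilon$, this order is attained for every scaling rule in the range, when the dimension is unrestricted and all Wolfe steps are admitted. We also treat variable thresholds, and we obtain rates for smooth convex functions with neither restart nor truncation.

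**Keywords**: Nonlinear programming, memoryless quasi-Newton method, symmetric rank-one formula, global convergence, worst-case complexity

## 1. Introduction

This paper is concerned with the problem

$$\min\ f(x), \tag{1.1}$$

where $f:\boldsymbol R^n\to\boldsymbol R$ is continuously differentiable with gradient $g$. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

from a descent direction $d_k$ and a step size $\alpha_k>0$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. Step sizes are always assumed to satisfy the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.4}$$

with $0<\delta<\sigma<1$.

Memoryless quasi-Newton methods, which go back to Shanno [18], apply an updating formula to the identity matrix at every iteration. Moyi and Leong [8] used a sized symmetric rank-one (SR1) formula in this way and proved convergence for uniformly convex functions. Nakayama, Narushima and Yabe [9] combined the SR1 formula with the spectral scaling secant condition of Cheng and Li [3]. Their memoryless SS-SR1 method is based on

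$$H_{k+1}=I+\frac{p_kp_k^T}{\gamma_kp_k^Ty_k},\qquad p_k=s_k-\gamma_ky_k,\qquad \gamma_k=\Gamma_k\frac{s_k^Ty_k}{y_k^Ty_k}. \tag{1.5}$$

This matrix satisfies $H_{k+1}y_k=s_k/\gamma_k$ and

$$-H_{k+1}g_{k+1}=-g_{k+1}+\beta^N_{k+1}p_k,\qquad \beta^N_{k+1}=\frac{-p_k^Tg_{k+1}}{\gamma_kp_k^Ty_k}. \tag{1.6}$$

They added two safeguards. The *restart* selects the steepest descent direction when $p_k^Ty_k<\mu\|p_k\|\|y_k\|$, for a fixed $\mu>0$. The *truncation* replaces $\beta^N_{k+1}$ by $\max\{0,\beta^N_{k+1}\}$. Their main result [9, Theorem 3.2] gives $\liminf\|g_k\|=0$ when both safeguards are used, $\Gamma_k\in(\rho,1)$ for some $\rho>0$, the initial level set is bounded, and $g$ is Lipschitz continuous near that set.

The approach was later extended to the spectral-scaling Broyden family [10] and to Riemannian manifolds [11, 17]. The Riemannian analyses use a Lipschitz-type condition and replace $y_k$ by a vector with uniformly positive curvature. Wu and Wang [19] safeguard a memoryless SR1 matrix by confining its eigenvalues to a fixed interval. For other methods, Mannel [7] proved convergence of a cautious limited memory BFGS method without Lipschitz continuity, and Chan–Renous-Legoubin and Royer [2] obtained complexity bounds for a restarted conjugate gradient method. On the negative side, Powell [16], Dai [4] and recently Diao [5] gave planar examples on which unsafeguarded secant methods fail. We know of no earlier result that removes the restart from the theorem of [9] or determines the worst-case complexity of that method.

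Our main results concern the parameter range (2.3) below, which contains both concrete choices of $\gamma_k$ in [9].

- For the truncated method, the theorem of [9] remains true when both the restart and the Lipschitz assumption are dropped (Theorem 3.2).
- Suppose that $g$ has Lipschitz constant $L$, the level set has diameter at most $R$, and $f(x_0)-\inf f\le\Delta$. Then the truncated method with threshold $\mu\ge0$ reaches $\|g_k\|\le\varepsilon$ within
$$O\left(\frac{L\Delta}{\varepsilon^2}\min\left\{\frac1\mu,\frac{LR}{\varepsilon}\right\}\right) \tag{1.7}$$
iterations, where $1/0=\infty$ (Theorem 3.3). For small $\mu$ and $\varepsilon$, this is the exact worst-case order over all dimensions and all Wolfe steps (Theorem 4.1). The constants depend only on $\rho$, $\delta$ and $\sigma$.
- If $f$ is bounded below and $g$ is uniformly continuous on the level set, variable thresholds with $\sum\mu_k=\infty$ give $\liminf\|g_k\|=0$ without truncation or boundedness of the level set. For small nonincreasing thresholds this condition is also necessary (Theorem 4.2).

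In the full parameter range of [9] with a fixed $\mu>0$, we also strengthen the conclusion to $\lim\|g_k\|=0$, without truncation or Lipschitz continuity.

The main tool is a stronger form of the Zoutendijk condition. Let $\theta_k$ be the angle between $d_k$ and $-g_k$. For functions bounded below with Lipschitz gradients, the classical condition is $\sum\|g_k\|^2\cos^2\theta_k<\infty$ [13, Theorem 3.2]. We show that, under (2.3), it holds with the *first* power of the cosine.

Section 2 states the method and derives its angle properties. Section 3 treats convex functions and then general functions. Section 4 contains the worst-case examples.

## 2. The Method and Its Angle Properties

Given thresholds $\mu_k\in[0,1)$, we set $d_0=-g_0$ and

$$d_{k+1}=\begin{cases}-g_{k+1}&\text{if }p_k=0\text{ or }p_k^Ty_k<\mu_{k+1}\|p_k\|\|y_k\|,\\ -g_{k+1}+\beta_{k+1}p_k&\text{otherwise.}\end{cases} \tag{2.1}$$

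The *untruncated method* uses $\beta_{k+1}=\beta^N_{k+1}$, and the *truncated method* uses $\beta_{k+1}=\max\{0,\beta^N_{k+1}\}$. A statement that names neither applies to both.

Let $\chi_k$ be the angle between $s_k$ and $y_k$, and fix $\rho\in(0,1/2]$. The parameter range of [9] is covered by

$$\rho\le\Gamma_k<1. \tag{2.2}$$

For most results we use instead

$$\rho\le\Gamma_k\le1-\rho\sin\chi_k. \tag{2.3}$$

If $d_k$ is a descent direction, then (1.4) gives

$$\|y_k\|\cos\chi_k\ge(1-\sigma)\|g_k\|\cos\theta_k>0. \tag{2.4}$$

In (2.3), $\Gamma_k=1$ is possible only if $\chi_k=0$, and then $p_k=0$. Thus, in either range, $p_k\ne0$ implies $p_k^Ty_k=(1-\Gamma_k)s_k^Ty_k>0$. Hence $\mu_k=0$ switches the restart test off. By induction, the method is well defined and satisfies the sufficient descent condition of [9]:

$$g_k^Td_k\le-\|g_k\|^2. \tag{2.5}$$

If $g_N=0$, the method stops. In that case we put $\cos\theta_N=1$, and sums extend over the iterations performed.

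When $p_k\neq0$, let $\omega_k$ be the angle between $p_k$ and $y_k$. The vector $p_k$ arises from $s_k$ by multiplying its component along $y_k$ by $1-\Gamma_k$. Therefore

$$\tan\omega_k=\frac{\tan\chi_k}{1-\Gamma_k},\qquad \chi_k\le\omega_k<\frac\pi2,\qquad \angle(p_k,s_k)=\omega_k-\chi_k. \tag{2.6}$$

We also define

$$q_k=\frac{\|y_k\|}{\|g_k\|},\qquad K=(1-\sigma)\sqrt{\rho/2}\le\frac12 .$$

**Lemma 2.1.** *Under (2.2) or (2.3), we have*

$$\cos\theta_k\ge\sqrt\rho\,\mu_k. \tag{2.7}$$

*Under (2.3), whatever the thresholds are, we have*

$$\cos\theta_{k+1}\ge\sqrt{\rho/2}\,\cos\chi_k, \tag{2.8}$$

$$q_k\cos\theta_{k+1}\ge K\cos\theta_k. \tag{2.9}$$

*Proof.* Inequalities (2.7) and (2.8) are clear for steepest descent directions. Otherwise $d_{k+1}=-H_{k+1}g_{k+1}$ and $\cos\omega_k\ge\mu_{k+1}$. The eigenvalues of $H_{k+1}$ lie in $[1,\lambda]$, where by (2.6)

$$\lambda=1+\frac{\|p_k\|^2}{\gamma_kp_k^Ty_k}=1+\frac{1-\Gamma_k}{\Gamma_k\cos^2\omega_k}=\frac1{\Gamma_k}+\frac{\tan^2\chi_k}{\Gamma_k(1-\Gamma_k)}.$$

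Hence $\|d_{k+1}\|^2\le-\lambda g_{k+1}^Td_{k+1}$, which together with (2.5) gives $\cos^2\theta_{k+1}\ge1/\lambda$. The second expression for $\lambda$ is at most $1/(\Gamma_k\cos^2\omega_k)$, and this proves (2.7).

Now assume (2.3). Considering $\Gamma_k\le1/2$ and $\Gamma_k\ge1/2$ separately, we find $\Gamma_k(1-\Gamma_k)\ge(\rho/2)\sin\chi_k$. The third expression for $\lambda$ then gives

$$\lambda\cos^2\chi_k\le\frac{\cos^2\chi_k+2\sin\chi_k}{\rho}\le\frac2\rho ,$$

which proves (2.8). Combining (2.8) with (2.4) yields (2.9). □

By (2.9), the direction can deteriorate only when the gradient changes substantially. In particular, the relative changes $q_k$ cannot be small on average.

**Lemma 2.2.** *Under (2.3), the first $N$ iterations satisfy*

$$\sum_{k=0}^{N-1}q_k\ge KN\qquad\text{and}\qquad\sum_{k=0}^{N-1}q_k^2\ge K^2N .$$

*Proof.* Since $\cos\theta_0=1$, multiplying the inequalities (2.9) gives $\prod_{k<N}q_k\ge K^N/\cos\theta_N\ge K^N$. Both claims follow from the inequality of arithmetic and geometric means. □

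The next lemma is the only place where the truncation is used. The idea that a nonnegative parameter makes the direction turn slowly is due to Gilbert and Nocedal [6], and it also appears in [9, Lemma 3.3]. Those arguments sum the squares of the changes of direction. We sum the changes themselves, which bounds the length of the path.

**Lemma 2.3.** *Consider the truncated method with (2.3). If $\|x_k-x_0\|\le R$ for $k\le N$, then*

$$\sum_{k=0}^{N-1}\|s_k\|\le\frac{4R}{\sqrt\rho}\sum_{k=0}^{N-1}\cos\theta_k .$$

*Proof.* Put $u_k=d_k/\|d_k\|$. We first show that

$$\|u_{k+1}-u_k\|\le\frac4{\sqrt\rho}\cos\theta_{k+1}. \tag{2.10}$$

This is clear if $d_{k+1}=-g_{k+1}$. Otherwise $\beta_{k+1}>0$, so $p_k^Tg_{k+1}<0$ and $p_k^Td_{k+1}>0$. The vectors $d_{k+1}$ and $-g_{k+1}$ have the same component orthogonal to $p_k$. By (2.5), the acute angle between $d_{k+1}$ and $p_k$ therefore satisfies

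$$\sin\angle(d_{k+1},p_k)\le\frac{\|g_{k+1}\|}{\|d_{k+1}\|}\le\cos\theta_{k+1}.$$

By (2.6), $\angle(p_k,s_k)\le\pi/2-\chi_k=\arcsin(\cos\chi_k)$. Using $\arcsin t\le\pi t/2$ and (2.8), we obtain

$$\|u_{k+1}-u_k\|\le\angle(d_{k+1},s_k)\le\frac\pi2\left(1+\sqrt{2/\rho}\right)\cos\theta_{k+1},$$

and (2.10) follows because $\rho\le1/2$.

Since $\|s_k\|=u_k^T(x_{k+1}-x_k)$, summation by parts gives

$$\sum_{k=0}^{N-1}\|s_k\|=u_{N-1}^T(x_N-x_0)+\sum_{k=1}^{N-1}(u_{k-1}-u_k)^T(x_k-x_0)\le R+R\sum_{k=1}^{N-1}\|u_k-u_{k-1}\|.$$

Now apply (2.10) and $\cos\theta_0=1$. □

## 3. Global Convergence and Complexity

All iterates lie in the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$. We write $f_*=\inf f$.

### 3.1. Convex objective functions

For convex functions, neither safeguard is needed to obtain the orders of convergence of the steepest descent method. The use of a geometric mean, through Lemma 2.2, is in the spirit of Powell's analysis of the BFGS method [15].

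**Theorem 3.1.** *Let $f$ be convex, and let $g$ be Lipschitz continuous on $\boldsymbol R^n$ with constant $L$. Consider the method (2.1) with (2.3) and arbitrary thresholds $\mu_k\in[0,1)$.*

(i) *If $\mathcal L$ has diameter at most $R$, then*

$$f(x_N)-f_*\le\frac{2LR^2}{\delta K^2N}\qquad(N\ge1).$$

(ii) *If $(g(u)-g(v))^T(u-v)\ge m\|u-v\|^2$ for all $u,v$, with $m>0$, then*

$$f(x_N)-f_*\le\exp\left(-\frac{\delta K^2m}{L}N\right)(f(x_0)-f_*).$$

*Proof.* Put $\Delta_k=f(x_k)-f_*$. We may assume $\Delta_N>0$. A convex function with an $L$-Lipschitz gradient satisfies

$$f(x_{k+1})\ge f(x_k)+g_k^Ts_k+\frac{\|y_k\|^2}{2L}$$

by [12, Theorem 2.1.5]. As $f(x_{k+1})\le f(x_k)$, this implies $-g_k^Ts_k\ge\|y_k\|^2/(2L)$. Hence (1.3) gives

$$\Delta_k-\Delta_{k+1}\ge\frac{\delta}{2L}q_k^2\|g_k\|^2 .$$

In case (i), convexity gives $\Delta_k\le R\|g_k\|$, so

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{\delta q_k^2}{2LR^2}.$$

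In case (ii), we have $\|g_k\|^2\ge2m\Delta_k$, so

$$\Delta_{k+1}\le(1-\delta mq_k^2/L)\Delta_k\le\exp(-\delta mq_k^2/L)\Delta_k .$$

Sum the first family of inequalities, multiply the second, and apply Lemma 2.2. □

### 3.2. General objective functions

We now make the following assumption.

**Assumption 3.1.** *The function $f$ is bounded below, and $g$ is uniformly continuous on $\mathcal L$.*

By compactness, it holds for every continuously differentiable $f$ whose level set $\mathcal L$ is bounded. Let $\Delta\ge f(x_0)-f_*$. Summing (1.3), we get

$$\delta\sum_k\|s_k\|\|g_k\|\cos\theta_k\le\Delta. \tag{3.1}$$

Define $\mathcal K=\{k\mid q_k\ge K/3\}$. The next lemma shows that these iterations dominate all the others.

**Lemma 3.1.** *Assume (2.3). Every iteration index $k$ has an index $k'\ge k$ in $\mathcal K$. Moreover,*

$$\sum_k\cos\theta_k\le2\sum_{k\in\mathcal K}\cos\theta_k,\qquad \sum_k\|g_k\|^2\cos\theta_k\le2\sum_{k\in\mathcal K}\|g_k\|^2\cos\theta_k .$$

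*Proof.* Let $k\notin\mathcal K$. Then $q_k<K/3\le1/6$, so $\|g_{k+1}\|\ge\frac56\|g_k\|>0$ and the method continues. By (2.9),

$$\cos\theta_{k+1}\ge3\cos\theta_k,\qquad \|g_{k+1}\|^2\cos\theta_{k+1}\ge\tfrac{25}{12}\|g_k\|^2\cos\theta_k .$$

A positive cosine cannot triple indefinitely, which proves the first claim.

The indices thus split into finite runs of consecutive integers, each having its last element, and no other, in $\mathcal K$. Along a run, both summands at least double at each step. The sum over a run is therefore at most twice its last term. □

We can now prove the convergence theorem. Part (i) contains [9, Theorem 3.2]. Given (2.7), its proof is a standard argument for Wolfe steps (compare [7, Lemma 4.8]). Parts (ii) and (iii) rest on Lemma 3.1.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that the method (2.1) does not stop.*

(i) *If (2.2) or (2.3) holds and $\inf_k\mu_k>0$, then $\lim_{k\to\infty}\|g_k\|=0$.*

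(ii) *If (2.3) holds and $\sum_k\mu_k=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

(iii) *If (2.3) holds and $\mathcal L$ is bounded, then the truncated method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ for arbitrary thresholds, including $\mu_k\equiv0$.*

*Proof.* By uniform continuity, for every $\eta>0$ there is $r(\eta)>0$ such that $\|y_k\|\ge\eta$ implies $\|s_k\|\ge r(\eta)$.

For (i), put $\mu=\inf_k\mu_k$ and fix $\varepsilon>0$. If $\|g_k\|\ge\varepsilon$, then (2.7) and (2.4) give $\cos\theta_k\ge\sqrt\rho\,\mu$ and $\|y_k\|\ge\eta:=(1-\sigma)\sqrt\rho\,\mu\varepsilon$. Each such $k$ contributes at least $r(\eta)\varepsilon\sqrt\rho\,\mu$ to the sum in (3.1). Hence there are only finitely many of them.

For (ii) and (iii), suppose to the contrary that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\|s_k\|\ge r:=r(K\varepsilon/3)$ for $k\in\mathcal K$. Lemma 3.1 and (3.1) yield

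$$\sum_{k=0}^\infty\cos\theta_k\le\frac{2\Delta}{\delta r\varepsilon}<\infty .$$

In case (ii), this contradicts (2.7). In case (iii), Lemma 2.3 gives $\sum_k\|s_k\|<\infty$. This is impossible, because $\mathcal K$ is infinite and $\|s_k\|\ge r$ on $\mathcal K$. □

Next we count iterations. Let $N_\varepsilon$ be the smallest $k$ with $\|g_k\|\le\varepsilon$.

**Theorem 3.3.** *Suppose that $f(x_0)-f_*\le\Delta$ and $\|g(u)-g(v)\|\le L\|u-v\|$ for $u,v\in\mathcal L$. Then the method (2.1) with (2.3) and arbitrary thresholds satisfies*

$$\sum_k\|g_k\|^2\cos\theta_k\le\frac{6L\Delta}{\delta K}. \tag{3.2}$$

*If $\mu_k\ge\mu>0$ for all $k$, then*

$$N_\varepsilon\le\frac{6}{\delta K\sqrt\rho}\,\frac{L\Delta}{\mu\varepsilon^2}. \tag{3.3}$$

*If $\mathcal L$ has diameter at most $R$, then the truncated method with arbitrary thresholds satisfies*

$$N_\varepsilon\le\frac{24}{\delta K^2\sqrt\rho}\,\frac{L^2R\Delta}{\varepsilon^3}. \tag{3.4}$$

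*Proof.* For $k\in\mathcal K$ we have $\|s_k\|\ge\|y_k\|/L\ge K\|g_k\|/(3L)$. Hence (3.1) gives

$$\sum_{k\in\mathcal K}\|g_k\|^2\cos\theta_k\le\frac{3L\Delta}{\delta K},$$

and Lemma 3.1 proves (3.2).

Now let $\|g_k\|>\varepsilon$ for all $k<N$. By (3.2),

$$\sum_{k<N}\cos\theta_k\le\frac{6L\Delta}{\delta K\varepsilon^2}.$$

Together with (2.7), this proves (3.3). For the truncated method, Lemmas 2.2 and 2.3 give

$$\frac{K\varepsilon}{L}N\le\frac1L\sum_{k<N}q_k\|g_k\|\le\sum_{k<N}\|s_k\|\le\frac{4R}{\sqrt\rho}\cdot\frac{6L\Delta}{\delta K\varepsilon^2},$$

which proves (3.4). □

Bounds (3.3) and (3.4) together give (1.7). Combining (2.7) with the classical Zoutendijk condition would give only $\mu^{-2}$ in place of $\mu^{-1}$, and no bound for $\mu=0$. The experiments in [9] use $\mu=10^{-6}$.

The two concrete parameters of [9] are covered by the following corollary, which is proved in the Appendix.

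**Corollary 3.1.** *Condition (2.3) holds for a suitable $\rho$, so that Theorems 3.1–3.3 apply, if $0<\Gamma_{\min}\le\Gamma_k\le\Gamma_{\max}<1$ for all $k$, or if*

$$\gamma_k=\frac{s_k^Ts_k}{s_k^Ty_k}-\sqrt{\left(\frac{s_k^Ts_k}{s_k^Ty_k}\right)^2-\frac{s_k^Ts_k}{y_k^Ty_k}}. \tag{3.5}$$

## 4. Worst-Case Examples

In this section we show that (1.7) and the condition $\sum\mu_k=\infty$ are sharp. All steps in our examples satisfy

$$g_{k+1}^Ts_k=0,\qquad f(x_{k+1})=f(x_k)+g_k^Ts_k. \tag{4.1}$$

They therefore satisfy the Wolfe conditions, and even the strong Wolfe conditions, for all $0<\delta<\sigma<1$.

### 4.1. Planar building blocks

In a plane, the relation $g_{k+1}^Ts_k=0$ determines the next quasi-Newton direction up to its length. This fact underlies the examples in [4, 5, 16]. Here we must also keep both safeguards inactive.

**Lemma 4.1.** *Assume (2.3). Let $g_k$, $g_{k+1}$, $s_k$ and $v$ lie in a two-dimensional subspace, with*

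$$g_k^Ts_k<0,\quad g_{k+1}^Ts_k=0,\quad v^Ty_k=0,\quad v^Tg_{k+1}<0,\quad v^Ts_k>0 .$$

*If $\mu_{k+1}\le(\rho/2)\cos\angle(v,-g_{k+1})$, then $d_{k+1}$ is a positive multiple of $v$.*

*Proof.* A rotation through a right angle maps the lines spanned by $s_k$ and $y_k$ onto those spanned by $g_{k+1}$ and $v$. Hence $\cos\chi_k=\cos\angle(v,-g_{k+1})$. Since $v$ is orthogonal to $y_k$ but not to $s_k$, we have $\chi_k>0$ and $p_k\ne0$. By (2.3) and (2.6), $\tan\omega_k\le1/(\rho\cos\chi_k)$. Thus $\cos\omega_k\ge(\rho/2)\cos\chi_k\ge\mu_{k+1}$, and no restart occurs.

The vector $d=-H_{k+1}g_{k+1}$ lies in the subspace, is a descent direction, and satisfies $d^Ty_k=-g_{k+1}^Ts_k/\gamma_k=0$. It is therefore a positive multiple of $v$. Finally,

$$0<d^Ts_k=\beta^N_{k+1}p_k^Ts_k=\beta^N_{k+1}\|s_k\|^2(1-\Gamma_k\cos^2\chi_k).$$

So $\beta_{k+1}^N>0$, and the truncation has no effect. □

We now define steps $v_j$ and gradients $h_j$ in $\boldsymbol R^2$. Let

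$$v_0=(0,8),\quad h_0=(0,-1),\quad h_1=(-1,0),$$

$$v_j=(1,\tau_j)\quad(j\ge1),\qquad h_j=\nu_j(-\tau_{j-1},1)\quad(j\ge2),$$

with $\tau_1=1$, $\tau_2=-1/2$ and $\nu_2=2/3$. We say that an index $j$ has *level* $a$ if

$$(\tau_{j-1},\tau_j,\nu_j)=(2a,-a,2/3).$$

Thus the index $2$ has level $1/2$. After an index of level $a$, we append one of the blocks in Table 1, where $\xi_j=\tau_j-\tau_{j-1}$ and $\kappa=(\sqrt5-1)/2$. Holding blocks are used only when $a\le1/8$, and a closing block ends the sequence.

Table 1: Blocks appended after an index of level $a$

| Block | $\tau_j$ | $\nu_j$ | $\xi_j$ | $-\nu_j\xi_j$ |
|---|---|---|---|---|
| contracting | $a/2$ | $-2/3$ | $3a/2$ | $a$ |
| | $-a/4$ | $2/3$ | $-3a/4$ | $a/2$ |
| holding | $(3\kappa-1)a$ | $-2\kappa/3$ | $3\kappa a$ | $2\kappa^2a$ |
| | $(3\kappa+2)a$ | $-2/3$ | $3a$ | $2a$ |
| | $2a$ | $2\kappa/3$ | $-3\kappa a$ | $2\kappa^2a$ |
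| | $-a$ | $2/3$ | $-3a$ | $2a$ |
| closing | $0$ | $-4/3$ | $a$ | $4a/3$ |

A contracting block ends at level $a'=a/4$, and a holding block ends at level $a'=a$. For a closing block we also put $a'=a$. The contracting block is a variant of the angle-halving orbit of Diao [5]. The holding block lets the method stay just above the restart threshold for as long as we wish.

**Lemma 4.2.** *Every sequence built in this way satisfies*

$$h_{j+1}^Tv_j=0,\quad (h_{j+1}-h_j)^Tv_{j+1}=0,\quad h_j^Tv_j<0,\quad v_j^Tv_{j+1}>0,\quad \tfrac25<\|h_j\|\le2 .$$

*Moreover, $\cos\angle(v_j,-h_j)$ is at least $1/2$ for $j\le2$, and at least $a'/2$ for every index $j$ in a block.*

*Proof.* The claims involving only the indices $0,1,2$ follow by substitution; here $h_2=(-2/3,2/3)$. For $j\ge2$, the definitions give $h_{j+1}^Tv_j=0$ and

$$h_j^Tv_j=\nu_j\xi_j,\qquad (h_{j+1}-h_j)^Tv_{j+1}=\nu_{j+1}\xi_{j+1}-\nu_j(\xi_j+\xi_{j+1}).$$

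An index of level $a$ has $\xi_j=-3a$ and $\nu_j=2/3$. Starting from these values and using $\kappa^2+\kappa=1$, we see that the last expression vanishes for each row of Table 1. The last column shows that $h_j^Tv_j<0$.

In a holding block, $|\tau_j|\le4a$. Hence $|\tau_j|\le1/2$ for all $j\ge2$, which gives $v_j^Tv_{j+1}>0$. The bounds on $\|h_j\|=|\nu_j|\|v_{j-1}\|$ follow from $2/5<2\kappa/3\le|\nu_j|\le4/3$ and $1\le\|v_{j-1}\|\le\sqrt2$. Finally, within a block,

$$\cos\angle(v_j,-h_j)=\frac{|\xi_j|}{\|v_j\|\|v_{j-1}\|}\ge\frac{|\xi_j|}2\ge\frac{a'}2 .\qquad\square$$

To turn such data into a function, we fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1/4]$ and $\zeta=1$ on $[1/2,\infty)$.

**Lemma 4.3.** *Let finitely or countably many points $x_k\in\boldsymbol R^n$ have mutual distances at least $1$. Let numbers $c_k$ and vectors $g_k$ satisfy $|c_k|\le C$ and $\|g_k\|\le2$. Then there is a $C^\infty$ function $\Phi$ with $\Phi(x_k)=c_k$, $\nabla\Phi(x_k)=g_k$ and $|\Phi|\le C+1$, whose Hessian has norm bounded by a constant depending only on $C$.*

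*Proof.* Take

$$\Phi(x)=\sum_k\left(1-\zeta(8\|x-x_k\|^2)\right)\left(c_k+g_k^T(x-x_k)\right).$$

The $k$th cutoff factor equals $1$ near $x_k$ and vanishes for $\|x-x_k\|\ge1/4$, so the supports are disjoint. The norms of its gradient and Hessian are bounded independently of $k$ and $n$. The claims follow from the product rule. □

### 4.2. Sharpness of the complexity bound

We join many copies of a planar sequence. They run back and forth along one axis, which keeps the level set small. Each copy brings in one new coordinate, as is common in lower-bound constructions (see [1, 12]).

The restriction $\Delta\le LR^2$ below loses nothing. Indeed, if $g$ is $L$-Lipschitz on $\boldsymbol R^n$ and $\mathcal L$ has diameter at most $R$, then $f(x_0)-f_*\le LR^2/2$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $L,R,\Delta,\varepsilon>0$ and $\mu$ satisfy*

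$$\Delta\le LR^2,\qquad \varepsilon^2\le cL\Delta,\qquad 0\le\mu\le\rho/32 .$$

*Then there are a dimension $n$, a function $f\in C^\infty(\boldsymbol R^n)$ and a point $x_0$ such that $g$ is $L$-Lipschitz on $\boldsymbol R^n$, $f(x_0)-f_*\le\Delta$, and $\mathcal L$ has diameter at most $R$. For every choice of $\Gamma_k$ satisfying (2.3), the method (2.1) with $\mu_k\equiv\mu$, truncated or not, admits step sizes satisfying (4.1) during which $\|g_k\|>\varepsilon$ persists so long that*

$$N_\varepsilon\ge c\,\frac{L\Delta}{\varepsilon^2}\min\left\{\frac\rho\mu,\frac{LR}\varepsilon\right\}.$$

*Proof.* Let $P\ge1$ and $J\ge1$ be integers, and put $Q=2\cdot4^J$. They are chosen in Step 5, subject to $\mu\le\rho/(4Q)$.

*Step 1: one planar sequence.* Use $J$ contracting blocks, which lead to the level $a=1/Q$. Then use $Q/4$ holding blocks and one closing block. The last index is $T=2J+Q+3$, so $Q\le T\le2Q$. We have

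$$v_T=(1,0),\qquad h_T=-\tfrac43(a,1).$$

Since $\sum_{j=1}^T|\tau_j|\le2+4aQ=6$, we can write

$$v_0+\dots+v_j=(j,w_j),\qquad 2\le w_j\le14\qquad(0\le j\le T).$$

Put $D=-\sum_{j=0}^Th_j^Tv_j$. The indices $0,1,2$ contribute $10$ to $D$. By Table 1, the contracting, holding and closing blocks contribute at most $1$, $2$ and $1$ in total, respectively. Thus $0<D\le14$.

*Step 2: joining the copies.* Let $e,e_0,\dots,e_P$ be an orthonormal basis of $\boldsymbol R^{P+2}$. Define

$$b_0=e_0,\qquad b_i=\tfrac34b_{i-1}+\tfrac{\sqrt7}4e_i\quad(1\le i\le P).$$

Then $b_i^Tb_l=(3/4)^{|i-l|}$, and $U_i(t,w)=(-1)^ite+wb_i$ is a linear isometry of $\boldsymbol R^2$ into $\boldsymbol R^{P+2}$. Put $N=P(T+1)$, $x_0=0$ and $g_N=-b_P$. For $k=i(T+1)+j$ with $0\le i<P$ and $0\le j\le T$, prescribe

$$s_k=U_iv_j,\qquad g_k=U_ih_j,\qquad x_{k+1}=x_k+s_k .$$

We claim that, with these gradients, $d_k$ is a positive multiple of $s_k$ and $g_{k+1}^Ts_k=0$ for every $k<N$. Initially $s_0=-8g_0=8d_0$. If $j<T$, the passage from $k$ to $k+1$ is covered by Lemmas 4.1 and 4.2, because every level is at least $1/Q$ and $\mu\le\rho/(4Q)$. If $j=T$, then

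$$s_k=(-1)^ie,\qquad g_k=-\tfrac43\left((-1)^iae+b_i\right),\qquad g_{k+1}=-b_{i+1}.$$

Hence $g_{k+1}^Ts_k=0$ and $g_{k+1}^Ty_k=1-\frac43\cdot\frac34=0$. It follows that $p_k^Tg_{k+1}=0$, so both branches of (2.1) give $d_{k+1}=b_{i+1}$. This is the direction of the first step of the next copy, and the claim is proved.

*Step 3: position of the iterates.* For $k=i(T+1)+j$ we have

$$x_{k+1}=te+w_T(b_0+\dots+b_{i-1})+w_jb_i,$$

where $t=j$ for even $i$ and $t=T-j$ for odd $i$. All coordinates of the vectors $b_l$ are nonnegative, and $e_l^Tb_l\ge\sqrt7/4$. Therefore

$$e_l^Tx_{k+1}>1\quad(l\le i),\qquad e_l^Tx_{k+1}=0\quad(l>i). \tag{4.2}$$

Two of these points with the same $i$ have different integers $t$. Points with different $i$, and the point $x_0$, are separated by (4.2). Thus $x_0,\dots,x_N$ have mutual distances at least $1$. Since $\sum_l(3/4)^{|i-l|}\le7$, we also have

$$\|x_k\|\le T+14\sqrt{7P}\le R_0:=2Q+38\sqrt P .$$

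*Step 4: the function.* Let

$$B(x)=-D\sum_{l=0}^{P-1}\zeta(e_l^Tx),\qquad E(x)=\psi(\|x\|-R_0),\qquad \psi(t)=\int_0^t(t-z)\zeta(z)\,dz .$$

Both functions are $C^\infty$. The Hessian of $B$ is diagonal, with entries bounded by $14\sup|\zeta''|$. The Hessian of $E$ vanishes for $\|x\|\le R_0$. Elsewhere its eigenvalues are $\psi''(\|x\|-R_0)$ and $\psi'(\|x\|-R_0)/\|x\|$, which lie in $[0,1]$.

By Step 3, $E$, $\nabla E$ and $\nabla B$ vanish at every $x_k$. Also $B(x_0)=0$, and $B(x_{k+1})=-D(i+1)$ for $k=i(T+1)+j$.

Put $F_k=\sum_{l<k}g_l^Ts_l$. Then $F_0=0$ and $-D(i+1)\le F_{k+1}\le-Di$. Hence $c_k:=F_k-B(x_k)$ lies in $[0,14]$. Take $\Phi$ from Lemma 4.3 for these data, and set

$$F=B+E+\Phi .$$

Then $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$, so (4.1) holds. The gradient of $F$ is Lipschitz continuous with an absolute constant $L_0\ge1$.

Moreover, $F\ge E-14P-15\ge E-29P$. Thus $F(x_0)-\inf F\le29P$, and $E\le29P$ on the level set. Since $\psi(t)\ge(t-1/2)^2/2$ for $t\ge1/2$, the level set lies in the ball $\|x\|\le R_0+9\sqrt P$. Its diameter is therefore at most $4Q+94\sqrt P$.

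*Step 5: scaling.* Put

$$\ell=\frac{5L_0\varepsilon}{2L},\qquad f(x)=\frac{L\ell^2}{L_0}F(x/\ell).$$

The gradient of $f$ is $L$-Lipschitz. At $\ell x_k$ it equals $\frac52\varepsilon g_k$, whose norm exceeds $\varepsilon$ by Lemma 4.2. The scaling preserves (4.1) and all the angles used in Step 2. Hence the method can generate $\ell x_0,\dots,\ell x_N$, and then $N_\varepsilon\ge N\ge PQ$.

Choose

$$P=\left\lfloor\frac{\Delta}{188^2L\ell^2}\right\rfloor,\qquad \bar Q=\min\left\{\frac\rho{4\mu},\frac R{8\ell}\right\}.$$

If $c$ is small enough, then $\varepsilon^2\le cL\Delta$ gives $P\ge1$. From $\Delta\le LR^2$ we get $188\ell\sqrt P\le R$. Together with $\mu\le\rho/32$, this yields $\bar Q\ge8$. Let $Q$ be the largest number of the form $2\cdot4^J$ not exceeding $\bar Q$. Then $J\ge1$, $Q>\bar Q/4$ and $\mu\le\rho/(4Q)$.

With these choices, $f(x_0)-f_*\le29PL\ell^2\le\Delta$, and $\mathcal L$ has diameter at most $\ell(4Q+94\sqrt P)\le R$. Finally,

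$$N_\varepsilon\ge PQ\ge\frac{\Delta}{8\cdot188^2L\ell^2}\min\left\{\frac\rho{4\mu},\frac R{8\ell}\right\}.$$

Substituting the value of $\ell$, and decreasing $c$ if necessary, gives the stated bound. □

In particular, for fixed $L$, $R$ and $\Delta$, the truncated method without the restart test has worst-case complexity $\Theta(\varepsilon^{-3})$. No choice of $\gamma_k$ within (2.3) improves this order.

### 4.3. Sharpness of the condition on the thresholds

The next theorem is a converse of Theorem 3.2(ii). For $\mu_k\equiv0$, the failure can also be deduced from Diao's example [5] and Lemma 4.1. The new point is that every small, nonincreasing, summable sequence of thresholds fails as well.

**Theorem 4.2.** *Let $\{\mu_k\}\subset[0,\rho/32]$ be nonincreasing with $\sum_k\mu_k<\infty$. Then there are a bounded function $f\in C^\infty(\boldsymbol R^2)$ with a Lipschitz continuous gradient and a point $x_0$ with the following property. For every choice of $\Gamma_k$ satisfying (2.3), the method (2.1), truncated or not, admits step sizes satisfying (4.1) for which $\|g_k\|>2/5$ for all $k$.*

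*Proof.* Begin with one contracting block, which leads to level $1/8$. Thereafter, at an index $j$ of level $a$, append a contracting block if $\mu_j\le\rho a/16$, and a holding block otherwise. By induction and monotonicity, every index $i$ in a block with final level $a'$ satisfies $\mu_i\le\rho a'/4$. By Lemma 4.2, the hypotheses of Lemma 4.1 then hold at every step.

The contracting blocks contribute at most $1$ in total to $-\sum_jh_j^Tv_j$. A holding block appended at the index $j$ contributes at most $8a<128\mu_j/\rho$. Since these indices $j$ are distinct, the series converges.

Put $x_k=\sum_{j<k}v_j$, $g_k=h_k$ and $c_k=\sum_{j<k}h_j^Tv_j$. We have $x_0=(0,0)$ and $x_1=(0,8)$, and $x_k$ has first coordinate $k-1$ for $k\ge1$. So the points have mutual distances at least $1$, and Lemma 4.3 provides $f=\Phi$. This function satisfies (4.1). By Lemma 4.1 the method can follow $\{x_k\}$, and $\|g_k\|>2/5$ by Lemma 4.2. □

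Taking $\mu_k\equiv0$ also shows that the boundedness of $\mathcal L$ cannot be omitted from Theorem 3.2(iii).

## 5. Conclusion

We have separated the roles of the two safeguards of the memoryless SS-SR1 method under the Wolfe conditions and the parameter range (2.3). For the convex functions of Theorem 3.1, neither is needed. For continuously differentiable functions with a bounded level set, either one suffices for $\liminf\|g_k\|=0$. With a Lipschitz gradient, the truncated method obeys the bound (1.7), whose order is exact for small $\mu$ and $\varepsilon$.

Our lower bound uses a dimension that grows as $\varepsilon\to0$, together with unfavorable Wolfe steps. We have not determined the complexity in a fixed dimension or for a particular line search routine, nor the exact dependence of the constants on $\rho$.

## Appendix

### Proof of Corollary 3.1

In the first case, (2.3) holds with $\rho=\min\{\Gamma_{\min},1-\Gamma_{\max}\}$, and this number is at most $1/2$.

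The parameter (3.5) is the memoryless form of the optimal sizing parameter of [14], and it is used in [8, 9]. Multiplying it by $y_k^Ty_k/s_k^Ty_k$, we find

$$\Gamma_k=\frac1{\cos^2\chi_k}-\sqrt{\frac1{\cos^4\chi_k}-\frac1{\cos^2\chi_k}}=\frac{1-\sin\chi_k}{\cos^2\chi_k}=\frac1{1+\sin\chi_k}.$$

Hence $\Gamma_k\ge1/2$ and $1-\Gamma_k=\sin\chi_k/(1+\sin\chi_k)\ge\frac12\sin\chi_k$. Thus (2.3) holds with $\rho=1/2$. □
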